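# The Relationship Between Occam's Razor and Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolpert showed that Occam's razor works once an architecture's guessing has converged, and he suggested cross-validation as a way to judge this from the data. This paper asks what a single cross-validation establishes when nothing is assumed about the architecture or the parent function. Suppose that $k$ of the $n$ examples are missed when left out in turn, and that one then claims an error rate below $g(k)/(n+1)$. For Occam's razor with a conventional simplicity measure, and for guessing with a random defining set, some multiple of $g$ makes this claim reliable for all architectures and all $n$ if and only if $\sum_k 1/g(k)$ converges. Thus growth like $k\ln^2k$ suffices, while $k$ and $k\ln k$ do not. For smooth, steep $g$, the worst-case probability of a false claim is asymptotically $1-\exp(-\int_0^n du/g(u))$. In the limit of rare errors, we find every joint distribution of cross-validation error and true error that a razor without ties can produce. Wolpert's uniform simplicity measure behaves differently: it can pass cross-validation perfectly and then miss every new question. Demanding a two-thirds majority repairs this, and no smaller majority does.

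## Introduction

The main theorems of Wolpert's paper [11] deduce Occam's razor from convergent guessing. Convergent guessing concerns an average over all learning sets, whereas a scientist has only one. Section 4 of [11] therefore proposes estimating the Occam error by guessing part of the learning set from the rest, and section 5 anticipates that cross-validation will find a place in the same framework. This raises the following question. We are handed an arbitrary architecture and one learning set, and leave-one-out cross-validation produces $k$ errors. What may we conclude about new questions?

Two answers suggest themselves. Cross-validation is unbiased for learning sets with one example fewer, so perhaps the error rate is about $k/n$. On the other hand, an architecture in the sense of [11] can express every function, so perhaps nothing follows. Both answers are wrong. The true error can exceed any fixed multiple of $k/n$ with probability close to 1. Yet a slightly larger bound holds for every architecture, and the convergence of a series decides how much larger it must be.

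The unbiasedness just mentioned goes back to Luntz and Brailovsky [10], and it is the sampling lemma of Gärtner and Welzl [7]. The classical guarantees for a single learning set assume that the generalizer is stable [2,6] or that its VC dimension is bounded [9]. In scenario optimization, $k$ is the number of support constraints. There the true error is at most roughly $k/n$, provided that these constraints alone determine the solution [3,4]. Campi and Garatti [5] remove this proviso by replacing $k$ with the size of a compression set, which can be far larger. We make none of these assumptions, and we keep $k$.

The closest earlier result is the jackknife+ theorem of Barber, Candès, Ramdas, and Tibshirani [1, theorem 1]. For a razor without ties it implies the averaged form of our inequality (2.3), with $2\ell+2$ in place of $2\ell+1$. For such razors, then, the sufficiency of a convergent series follows readily from their work. Section 2 also uses their idea of comparing $n+1$ examples in pairs. To our knowledge, the necessity of convergence, the exact worst case, the description of all joint distributions, and the treatment of random defining sets and of the two-thirds majority are new.

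Section 1 fixes the terminology. Section 2 proves the guarantees. Section 3, together with appendices A and B, shows that they cannot be improved. Section 4 treats uniform simplicity measures.

## 1. Architectures and cross-validation

This section recalls the three ways of guessing considered in [11], and then defines the two errors that we will compare.

### 1.1 Three ways of guessing

The input space $X$ has $N$ elements. The output space $Y$ is finite and has at least two elements. An *architecture* has a finite collection $\Phi$ of *defining sets*, each of which defines a function from $X$ to $Y$. As required by (1.1) of [11], every function has at least one defining set.

A *parent function* $f:X\to Y$ is fixed, so a learning set can be identified with its set of inputs. A defining set is *consistent* with a learning set if its function agrees with $f$ there.

- The *random guesser* uses a uniformly chosen consistent defining set.
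- The *razor* for a conventional simplicity measure $S:\Phi\to[0,\infty)$ uses a consistent defining set of least $S$, breaking ties uniformly.
- The *uniform razor* answers each question with the output given by the most consistent defining sets, breaking ties uniformly. By section 3.2 of [11], this is Occam's razor for a uniform simplicity measure.

A razor is *strict* if distinct functions have distinct least simplicity values. It then picks the first consistent function in a fixed list.

Every list $h_1,\dots,h_L$ that contains all functions arises in this way. Take the defining sets to be the pairs $(i,s)$ with $1\le i\le s\le L$, and let $(i,s)$ define $h_i$ and have simplicity $s-1$. Requirements (1.1) through (1.3) of [11] are then met. A random guesser can also imitate the list as closely as desired: give $h_i$ exactly $M^{L-i}$ defining sets, and let $M\to\infty$.

### 1.2 The two errors

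Let $e(U,q)$ be the probability that the guesser, taught with the learning set $U$, answers the question $q$ wrongly. For a learning set $\theta$ of size $n$, where $1\le n<N$, define

$$G(\theta)=\frac1{N-n}\sum_{q\notin\theta}e(\theta,q),\qquad K(\theta)=\sum_{x\in\theta}e(\theta-x,x).$$

So $G$ is the true error rate outside the learning set, and $K$ is the number of cross-validation errors, averaged over the guesser's own randomness.

Probabilities and averages $\langle\cdot\rangle$ refer to a uniformly chosen $\theta$. The notation $\langle F;E\rangle$ means the average of $F$ times the indicator of $E$. When $Y=\{0,1\}$, the expected guessing error of [11] is $\langle G\rangle$ for the random guesser, and the Occam error is $\langle G\rangle-1/2$ for the uniform razor.

Write $m=n+1$. An *allowance* is a positive nondecreasing function $g$ on $[0,\infty)$. It represents the claim that $G<g(K)/m$, and its *failure probability* is

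$$P(g)=\Pr[\,mG\ge g(K)\,].$$

Choosing $\theta$ and a question outside it is the same as choosing a set $T$ of $m$ inputs and then a point $x\in T$. Given $T$, put

$$p_x=e(T-x,x),\qquad K_x=K(T-x).$$

Then for any functions $a$ and $c$,

$$\langle a(K)+G\,c(K)\rangle=\Big\langle\frac1m\sum_{x\in T}\big[a(K_x)+p_x\,c(K_x)\big]\Big\rangle_T.\tag{1.1}$$

## 2. Why cross-validation limits the guessing error

This section bounds the sum in (1.1) for each fixed $T$. It starts with strict razors, where the mechanism is easiest to see. It then treats all razors and the random guesser together, and it ends with noisy data.

### 2.1 The rationale for strict razors

Let $h_U$ be the first function in the list that is consistent with $U$. Call $x\in T$ *essential* if $p_x=1$, or equivalently if $h_{T-x}$ comes strictly before $h_T$. Distinct essential points have distinct functions $h_{T-x}$, since each of these functions errs at only one point of $T$.

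Suppose that $h_{T-z}$ comes strictly before $h_{T-x}$. The function $h_{T-x-z}$ comes no later than $h_{T-z}$, so it too precedes $h_{T-x}$. It must therefore err at $z$, and so $z$ is counted in $K_x$. Ordering the essential points by the position of $h_{T-x}$ gives the following.

**(2.1)** If $T$ has $k$ essential points, then the $i$th of them has $K_x\ge i-1$, and every other point has $K_x\ge k$.

Hence only a few points of $T$ can be guessed wrongly after a good cross-validation.

### 2.2 Preliminaries

Give each defining set a positive weight, and guess with a consistent defining set drawn in proportion to its weight. Equal weights give the random guesser. The weights $\delta^{S(\phi)}$ give the razor in the limit $\delta\to0$. Inequalities (2.3) and (2.4) below pass to this limit, so it is enough to prove them for positive weights. (For (2.3), first increase $\ell$ slightly.)

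Let $Z_0$ be the total weight of the defining sets that are right on all of $T$. Let $Z_x$ be the weight of those whose only error in $T$ is $x$, and $Z_{xz}$ the weight of those whose errors in $T$ are exactly $x$ and $z$. Then

$$p_x=\frac{Z_x}{Z_0+Z_x},\qquad K_x=\sum_{z\ne x}\frac{Z_z+Z_{xz}}{Z_0+Z_x+Z_z+Z_{xz}}\ \ge\ \sum_{z\ne x}\frac{Z_z}{Z_0+Z_x+Z_z}.\tag{2.2}$$

### 2.3 Arbitrary allowances

Fix $\ell\ge0$. Among the points with $K_x\le\ell$, if there are any, choose $x$ with least $Z_x$. Every other such point $z$ satisfies $Z_0+Z_x+Z_z\le2(Z_0+Z_z)$, so it contributes at least $p_z/2$ to $K_x$. Since $K_x\le\ell$ and $p_x\le1$,

$$\sum_{z:\,K_z\le\ell}p_z\le2\ell+1.\tag{2.3}$$

Now number the points of $T$ by increasing $K_x$, and let $s_i=p_1+\dots+p_i$. By (2.3), $K_i\ge\max(0,s-1)/2$ for every $s\le s_i$. Therefore

$$\sum_i\frac{p_i}{g(K_i)}\le\int_0^m\frac{ds}{g(\max(0,s-1)/2)}=\frac1{g(0)}+2\int_0^{n/2}\frac{du}{g(u)}.$$

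By (1.1), the right-hand side also bounds $\langle mG/g(K)\rangle$. Markov's inequality gives our first result.

**Theorem 1.** *For every architecture, parent function, and allowance, the random guesser and every razor satisfy*

$$P(g)\le3\sum_{k=0}^n\frac1{g(k)}.$$

### 2.4 Regular allowances

To obtain the exact constant we need an analogue of (2.1) for weighted guessing. The standard race of exponential clocks supplies one.

Let $\xi_0$ and $\xi_x$, for $x\in T$, be independent exponential variables with rates $Z_0$ and $Z_x$. Let $I_x$ be the indicator of $\xi_x<\xi_0$, and put

$$R_x=\#\{z\in T-x:\ \xi_z<\min(\xi_0,\xi_x)\}.$$

By (2.2), $\mathbb EI_x=p_x$ and $\mathbb ER_x\le K_x$. The minimum of two independent exponential variables is independent of which one attains it, so $I_x$ and $R_x$ are independent.

Let $a$ and $c$ be continuous, convex, and nonincreasing on $[0,n]$. Jensen's inequality gives

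$$a(K_x)+p_x\,c(K_x)\le\mathbb E\,[a(R_x)+I_x\,c(R_x)].$$

If exactly $k$ clocks precede $\xi_0$, then their values of $R_x$ are $0,\dots,k-1$, and all the other points have $R_x=k$. Summing over $x$, we get

$$\sum_x\big[a(K_x)+p_x\,c(K_x)\big]\le\max_{0\le k\le m}\Big[\sum_{i=0}^na(\min(i,k))+\sum_{i=0}^{k-1}c(i)\Big].\tag{2.4}$$

For $t\ge3$, call an allowance *$t$-regular* if it is twice continuously differentiable, $\ln g$ is concave, $g(0)\ge t$, and $g'\ge t$. In particular $g(u)\ge t(u+1)$. Define

$$H=\int_0^n\frac{du}{g(u)},\qquad\psi(v)=\exp\Big(-\int_v^n\frac{du}{g(u)}\Big).$$

Then $\psi'=\psi/g$, and

$$\psi''=\psi\,\frac{1-g'}{g^2}\le0,\qquad\psi'''=\psi\,\frac{1-3g'+2g'^2-gg''}{g^3}\ge0.$$

The last inequality uses $gg''\le g'^2$ and $g'\ge3$. We may therefore take $a=1-\psi$ and $c=m\psi'$ in (2.4). For this choice,

$$a(K)+G\,c(K)=1-\psi(K)+\psi(K)\,\frac{mG}{g(K)}.$$

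This is nonnegative, and it is at least 1 when the allowance fails. So by (1.1) and (2.4),

$$P(g)\le\max_k\Big[1-\frac1m\sum_{i=0}^n\psi(\min(i,k))+\sum_{i=0}^{k-1}\psi'(i)\Big].\tag{2.5}$$

Put $k'=\min(k,n)$. Since $\psi'$ is nonincreasing and $\psi'(0)\le1/t$, the last sum in (2.5) is at most $1/t+\psi(k')-\psi(0)$. Also,

$$\psi(k')-\psi(\min(i,k))\le1-\psi(i)\le\frac1t\ln\frac m{i+1}.$$

The average of the right-hand side over $0\le i\le n$ is at most $1/t$, because $m^m/m!\le e^m$. On substituting these bounds in (2.5), the terms $\psi(k')$ cancel. As $\psi(0)=e^{-H}$, we have proved:

**Theorem 2.** *For every architecture, parent function, and $t$-regular allowance, the random guesser and every razor satisfy*

$$P(g)\le1-e^{-H}+2/t.$$

For example, $g(u)=t(u+e)\ln^2(u+e)$ fails with probability at most $3/t$, whatever the value of $n$.

### 2.5 Noisy learning sets

With noisy data one might instead minimize $S(\phi)$ plus the number of mistakes on the learning set. Both theorems hold for this rule too.

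To see this, draw $\phi$ in proportion to $\delta^{S(\phi)+\text{mistakes}}$. Given $T$, split each $\phi$ having $j$ mistakes in $T$ into copies indexed by the subsets $A$ of those mistakes. Give a copy the weight $\delta^{S(\phi)}(1-\delta)^{|A|}\delta^{j-|A|}$, and regard it as wrong exactly on $A$. The copies of $\phi$ consistent with $U\subseteq T$ have total weight $\delta^{S(\phi)+\text{mistakes on }U}$. Hence each error probability for the copies is $1-\delta$ times the corresponding original one. Apply (2.3) and (2.4) to the copies and let $\delta\to0$.

Since these inequalities hold for every $T$, the examples need only be exchangeable. In particular, they may be independent draws from any distribution on $X\times Y$.

## 3. Why the limits cannot be improved

This section constructs lists that mislead cross-validation as much as section 2 permits. It then finds all the ways in which a strict razor can mislead it when errors are rare. It ends by showing that a linear allowance suffices when the parent function comes from the architecture.

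### 3.1 Random lists

Imagine a long list of unrelated functions whose error rates slowly increase. The razor stops at the first one that happens to fit. Cross-validation detects only the earlier functions that nearly fit, and these have lower error rates than the function chosen. It therefore reports on the wrong part of the list.

Precisely, let $\alpha:[0,\Lambda]\to[0,1/2]$ and $\beta:[0,\Lambda]\to[0,1]$ be piecewise continuous. Appendix A constructs a random list with the following property. For each fixed $\theta$ there is an exponential variable $\tau$ of mean 1 such that, conditionally on any value $\tau\le\Lambda$,

$$\begin{aligned}K&\sim\mathrm{Bin}\Big(n,\ 1-(1-\beta(\tau))\exp\Big[-\int_0^\tau\frac{\alpha}{1-\alpha}\Big]\Big),\\(N-n)\,G&\sim\mathrm{Bin}\big(N-n,\ 1-(1-\alpha(\tau))(1-\beta(\tau))\big).\end{aligned}\tag{3.1}$$

### 3.2 The worst case

Assume $N\ge2n$. Let $g$ be a continuous allowance with $g\ge t\ge1$, and put $\eta=t^{-1/3}$. Suppose that $b>t$ and $g(b)\le\eta n/4$. Define $s(\tau)$ by

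$$\int_t^{s(\tau)}\frac{du}{g(u)}=(1+\eta)^3\tau,$$

and define $\Lambda$ by $s(\Lambda)=b$. Take $\beta=0$ and $\alpha=(1+\eta)g(s)/n$. Then $\alpha\le\eta/2$, so $1/(1-\alpha)\le1+\eta$.

Condition on a value $\tau\le\Lambda$. By (3.1), the mean and variance of $K$ are both at most

$$n\int_0^\tau\frac\alpha{1-\alpha}\le(1+\eta)^2\int_0^\tau g(s)\le\frac{s(\tau)}{1+\eta}.$$

Chebyshev's inequality gives $\Pr[K>s]\le4/(\eta^2t)=4\eta$. Similarly, $G$ has mean $\alpha$ and variance at most $\alpha/n$. Since $n\alpha\ge t$, we get $\Pr[G<\alpha/(1+\eta)]\le4\eta$. If neither event occurs, then

$$mG>nG\ge g(s)\ge g(K).$$

This calculation holds for every $\theta$. Averaging over $\theta$, we conclude that some particular list has

$$P(g)\ge1-\exp\Big[-(1+\eta)^{-3}\int_t^b\frac{du}{g(u)}\Big]-8\eta.\tag{3.2}$$

The failures counted here are strict inequalities, and $g$ is continuous. So (3.2) also holds for a random guesser that imitates the list closely enough.

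*Divergent sums.* Let $g$ be any allowance with $\sum_k1/g(k)=\infty$. Replace it by the larger, continuous allowance $t+\int_u^{u+1}g$, for which the sum still diverges. Choose $t$ large, then $b$ large, and then $n$ large. The right-hand side of (3.2) comes as close to 1 as we wish.

*Regular allowances.* Let $g$ be $t$-regular. Let $b$ be the largest $u\le n$ with $g(u)\le\eta n/4$, or 0 if there is none. If $b\le t$, read the integral in (3.2) as zero, so that (3.2) is trivially true. The parts of $H$ missing from that integral total at most

$$\int_0^t\frac{du}{t(u+1)}+\int_0^n\min\Big(\frac4{\eta n},\frac1{tu}\Big)du=O\Big(\frac{\ln t}t\Big).$$

Moreover $e^{-x/r}-e^{-x}\le r-1$ for $x\ge0$ and $r\ge1$. So (3.2) gives $P(g)\ge1-e^{-H}-O(\eta)$, matching theorem 2. We have established:

**Theorem 3.** *Fix $N\ge2n$ and any parent function. Let $P^*(g)$ be the supremum of $P(g)$ over all razors.*

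*(a) If $\sum_k1/g(k)=\infty$, then $P^*(g)\to1$ as $n\to\infty$.*

*(b) If $g$ is $t$-regular, then, with an absolute implied constant,*

$$P^*(g)=1-\exp\Big(-\int_0^n\frac{du}{g(u)}\Big)+O(t^{-1/3}).$$

*The same statements hold for the supremum over strict razors, and for the supremum over random guessers.*

Theorems 1 and 3(a) answer our question. Fix any tolerance strictly between 0 and 1. Some multiple of $g$ keeps the failure probability within that tolerance, for all architectures and all $n$, exactly when $\sum_k1/g(k)<\infty$.

For linear allowances, part (b) gives, for every $c>0$,

$$\lim_{n\to\infty}\ \sup\ \Pr\Big[G\ge(c\ln n)\,\frac{K+1}{n+1}\Big]=1-e^{-1/c}.$$

So $\ln n$ is the exact order of the factor by which cross-validation can be too optimistic.

These lower bounds also apply to linear scenario programs. Minimize $\sum_ii\,z_i$ over probability vectors $z$, and let each example $x$ impose the constraint $\sum_{i:\,h_i(x)\ne f(x)}z_i\le0$. The solution selects the first consistent function, and $K$ is the number of support constraints.

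### 3.3 All possible joint distributions

Let $\lambda=\lambda_n$ satisfy $\lambda\to\infty$ and $\lambda/n\to0$. Suppose that for some sequence of strict razors, $(K/\lambda,\ nG/\lambda)$ converges in distribution to a pair $(\kappa,\gamma)$ in $[0,\infty)^2$. Which pairs can occur?

Let $j\ge0$ be an integer, and let $T$ have $k$ essential points. By (2.1), the sum of $p_x$ over the points with $K_x\le j$ is at most $\min(k,j+1)$. Also by (2.1), every $x$ satisfies

$$\min(k,j+1)\le\min(K_x,j+1)+(j+1)\,p_x.$$

Averaging over $x$ and $T$ gives

$$m\,\langle G;\,K\le j\rangle\le\langle\min(K,j+1)\rangle+(j+1)\langle G\rangle.$$

Put $j=\lfloor u\lambda\rfloor$ and divide by $\lambda$. Here $\langle G\rangle\to0$, since $G$ is bounded and tends to zero in probability. Lower semicontinuity yields $\langle\gamma;\kappa<u\rangle\le\langle\min(\kappa,u)\rangle$. Letting $u$ decrease to any given value, we find

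$$\langle\gamma;\ \kappa\le u\rangle\le\langle\min(\kappa,u)\rangle\qquad\text{for all }u\ge0.\tag{3.3}$$

Appendix B shows that there is no other constraint, which gives the following theorem.

**Theorem 4.** *Fix scales $\lambda_n$ as above and input spaces of sizes $N_n\ge2n$. A distribution on $[0,\infty)^2$ is the limit of $(K/\lambda,\ nG/\lambda)$ for some sequence of strict razors if and only if it satisfies (3.3).*

For instance, (3.3) holds with equality when $\gamma=1$ and $\kappa$ is exponential with mean 1. In that case nearly all learning sets have nearly the same true error, and cross-validation reports that error multiplied by exponential noise. Every distribution with $\gamma\le\kappa$ also satisfies (3.3), so nothing limits how pessimistic cross-validation can be.

### 3.4 Parent functions drawn from the architecture

Suppose now that $f$ is the function of a uniformly chosen defining set, and that we use the random guesser. Given the labeled learning set and a question $q$, let $O_y$ be the fraction of consistent defining sets that answer $y$. Then $f(q)=y$ with probability $O_y$, and the guesser's error probability is $p=1-O_{f(q)}$.

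The numbers $O_y(1-O_y)$ are ordered in the same way as the $O_y$, because $O_y+O_{y'}\le1$ for $y\ne y'$. Chebyshev's sum inequality gives

$$\sum_yO_y(1-O_y)\le|Y|\sum_yO_y^2(1-O_y).$$

That is, the conditional mean of $p$ is at most $|Y|$ times that of $p(1-p)$. Since $K$ is determined by the labeled learning set, this comparison survives division by $K+1$.

Next fix $f$ and $T$. Each term in the last sum of (2.2) is at least $(1-p_x)p_z$. Thus $K_x+1\ge(1-p_x)\sum_{z\in T}p_z$, and so

$$\sum_x\frac{p_x(1-p_x)}{K_x+1}\le1.$$

Averaging over $f$ and $T$ proves:

**Theorem 5.** *If the parent function is drawn from the architecture, then the random guesser satisfies $\langle mG/(K+1)\rangle\le|Y|$, where the average includes the parent function.*

The allowance $t(u+1)$ then fails with probability at most $|Y|/t$. For a fixed output space, the logarithm of section 3.2 is thus the price of assuming nothing about the parent function.

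## 4. Uniform simplicity measures

The proposal in section 4 of [11] is to cross-validate the uniform razor. This section shows that the leave-one-out form of that proposal can fail completely, and then repairs it.

### 4.1 A perfect cross-validation that means nothing

It is well known that cross-validation is defeated by a generalizer that acts differently on learning sets of sizes $n-1$ and $n$ (see, for example, [1, theorem 2]). A single architecture can make the uniform razor act in this way.

Let $Y=\{0,1\}$. For a function $h$, put $\sigma_x=1$ if $h(x)=f(x)$ and $\sigma_x=-1$ otherwise. Write $\sigma_U=\prod_{x\in U}\sigma_x$. Give $h$ exactly

$$M+\sum_{|U|=n}\sigma_U-(n+1)\sum_{|U|=n+1}\sigma_U$$

defining sets, where $M$ is large enough to make all these numbers positive.

When we sum over all functions with prescribed values on a set $V$, the terms with $U\not\subseteq V$ cancel. For a learning set of size $n-1$, the number of consistent defining sets with a given $\sigma_q$ is therefore proportional to $M+\sigma_q$. For a learning set of size $n$, it is proportional to

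$$M+1+n\sigma_q-(n+1)\sigma_q=M+1-\sigma_q.$$

The majority is always right in the first case and always wrong in the second. Hence $K=0$ and $G=1$.

### 4.2 The two-thirds rule

Let $K^*(\theta)$ count the points $x\in\theta$ at which at most two thirds of the defining sets consistent with $\theta-x$ give the right answer. This statistic counts a narrow success as an error.

Use the notation of section 2.2 with equal weights. Call $x\in T$ *doubtful* if $Z_x\ge Z_0$. At any other point the right answer has a strict majority, so the uniform razor does not err there. If $z$ is doubtful and $Z_z\ge Z_x$, then

$$\frac{Z_z}{Z_0+Z_x+Z_z}\ge\frac13,$$

and so $z$ is counted in $K^*(T-x)$.

Order the doubtful points by decreasing $Z_x$. Statement (2.1) then holds with "doubtful" for "essential" and $K^*$ for $K$. This gives (2.3), and it gives (2.4) whenever $c\ge0$. The proofs of theorems 1 and 2 use nothing more.

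To see that two thirds is needed, take $N=n+1$ and $Y=\{0,1\}$. Give $f$ exactly $M$ defining sets, give each function with a single error $M+1$ of them, and give every other function one. The uniform razor always misses the one question outside the learning set. Yet every left-out example is answered correctly by a fraction $(2M+1)/(3M+3)$ of the consistent defining sets, and this fraction tends to $2/3$. In summary:

**Theorem 6.** *(a) For every $N>n$ and every binary parent function, there is an architecture whose uniform razor has $K=0$ and $G=1$ on every learning set of size $n$.*

*(b) Theorems 1 and 2 hold for the uniform razor of every architecture when $K$ is replaced by $K^*$.*

*(c) If two thirds is replaced by any smaller fraction in the definition of $K^*$, then for every $n$ there is an architecture, with $N=n+1$, for which $K^*=0$ and $G=1$ on every learning set of size $n$.*

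## 5. Conclusions

Cross-validation fits into the framework of [11] without becoming another unproven assumption. For conventional razors and for random defining sets it limits the true error of every architecture, and the series $\sum1/g(k)$ says exactly which limits can be trusted. For the uniform simplicity measure, the size of the majority must be consulted as well.

There is no conflict here with the no-free-lunch theorems [12]. We have shown that a good cross-validation rarely occurs together with bad guessing. For a random parent function, this simply means that a good cross-validation is rare.

Two matters remain open. Theorem 4 covers only strict razors with rare errors, and we do not have the corresponding description for random guessers or for error rates of constant size. Also, the lists of section 3 are built for a given $n$ and $f$. We do not know whether the familiar architectures in table 1 of [11] come close to this worst case.

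## Appendix A.

This appendix constructs the random list and proves (3.1). Choose one wrong output for each input, so that any subset of $X$ specifies a function whose errors are exactly that subset.

Place marks in $[0,\Lambda]$ by a Poisson process whose intensity at $s$ is $(1-\alpha(s))^{-n}$. To a mark at $s$ attach independent random sets $A,B\subseteq X$, which contain each input independently with probabilities $\alpha(s)$ and $\beta(s)$ respectively. The mark contributes a *block* of functions, with error sets

$$A\cup(B\setminus C),\qquad C\subseteq B,$$

arranged by increasing $|C|$. Thus errors in $B$ can be corrected one at a time, while errors in $A$ cannot. List the blocks in the order of their marks, and then append all functions.

Fix $\theta$. A block contains a consistent function exactly when $A\cap\theta=\emptyset$, and the first such function has $C=B\cap\theta$. By Poisson thinning, the marks with $A\cap\theta=\emptyset$ form a process of intensity 1. For each $x\in\theta$, the marks with $A\cap\theta=\{x\}$ form a process of intensity $\alpha/(1-\alpha)$. These $n+1$ processes are independent.

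Let $\tau$ be the first point of the first process, continued independently beyond $\Lambda$. If $\tau\le\Lambda$, the razor uses the block at $\tau$, and its errors are $(A\cup B)\setminus\theta$. This gives the distribution of $G$.

A left-out point $x$ is missed exactly when an earlier mark has $A\cap\theta=\{x\}$, or when $x$ lies in the set $B$ of the block at $\tau$. Given $\tau$, these events are independent for different $x$. This gives the distribution of $K$. ∎

## Appendix B.

This appendix shows that every distribution satisfying (3.3) is attained. By a diagonal argument in the Lévy–Prokhorov metric, it suffices to come arbitrarily close for all large $n$.

*Reduction to finitely many values.* Choose a large $U$ and a fine grid on $[0,U]$. If $\kappa>U$, replace $(\kappa,\gamma)$ by $(U,0)$. Otherwise round $\kappa$ up and round $\min(\gamma,U)$ down. For $u\le U$, the left side of (3.3) does not increase and the right side does not decrease. For $u>U$, both new sides are the same as at $U$.

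We may therefore assume that there are finitely many *types* $(\kappa_j,\gamma_j)$, with probabilities $w_j>0$, numbered by nondecreasing $\kappa_j$. Put $d_j=\kappa_j-\gamma_j$.

*A schedule.* We assign a type $j(\tau)$ to every $\tau\ge0$, and we build a nondecreasing function $v(\tau)$ starting from 0. The rule is the earliest-deadline rule of scheduling theory [8].

A type is *finished* once the times assigned to it have mass $w_j$ under $e^{-\tau}d\tau$. It is *ready* if it is unfinished and $d_j\le v$. At each time, serve the ready type of least index, and let

$$dv/d\tau=v-d_{j(\tau)}.$$

If no type is ready, let $v$ jump to the least $d_j$ among the unfinished types.

The type served changes only when some type becomes ready or finished, so there are finitely many phases. No type receives more than its mass, and the total mass is 1. Each type therefore receives exactly $w_j$.

We claim that $v(\tau)\le\kappa_{j(\tau)}$ always. Suppose not. Let $u$ be the least $\kappa_j$ for which type $j$ is still unfinished at a time when $v>\kappa_j$. Call type $i$ *urgent* if $\kappa_i\le u$.

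As long as $v\le u$, some urgent type is ready. For suppose that at some such moment none is. From then on, an urgent type $i$ can become ready only with $v=d_i$. Urgent types have priority, so $v$ then stays constant until all ready urgent types are finished. Thus $v$ never again exceeds $d_i$ for an unfinished urgent type $i$. As $d_i\le\kappa_i$, this contradicts the choice of $u$.

Let $\tau^*$ be the last time at which $v\le u$. By the previous paragraph, up to and including this time there are no jumps and only urgent types are served. In particular $v(\tau^*)=u$. Let $x_i$ be the mass that type $i$ has received by then. Integrating $(ve^{-\tau})'=-d_{j(\tau)}e^{-\tau}$ gives

$$ue^{-\tau^*}=\sum_ix_i(\gamma_i-\kappa_i).$$

By the minimality of $u$, all types with $\kappa_i<u$ are finished at $\tau^*$. Hence

$$\langle\min(\kappa,u)\rangle=\sum_ix_i\kappa_i+ue^{-\tau^*}=\sum_ix_i\gamma_i.$$

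The type $i$ served just after $\tau^*$ is urgent and unfinished, so $\kappa_i=u$ and $x_i<w_i$. Since $v$ increases there, $\gamma_i=u-d_i>0$. The last sum is therefore strictly less than $\langle\gamma;\kappa\le u\rangle$. This contradicts (3.3) and proves the claim.

*From the schedule to a random list.* Put $\rho=v-d_{j(\tau)}$ and $\mu=\kappa_{j(\tau)}-v$. These functions are nonnegative, bounded, and piecewise continuous, and

$$(v+\mu,\ \rho+\mu)=(\kappa_{j(\tau)},\ \gamma_{j(\tau)}).$$

Apart from its jumps, $v$ is the integral of $\rho$.

Fix a small $\eta>0$ and put $\Lambda=\eta^{-1/2}$. Form $\tilde\rho$ by adding $\eta$ to $\rho$ everywhere, and by adding $\Delta/\eta$ on $[s,s+\eta]$ for each jump of size $\Delta$ at a time $s$. For exponential $\tau$, the distribution of

$$\Big(\int_0^\tau\tilde\rho+\mu(\tau),\ \ \tilde\rho(\tau)+\mu(\tau)\Big)\tag{B.1}$$

tends to that of $(\kappa,\gamma)$ as $\eta\to0$, while $\Pr[\tau>\Lambda]\to0$.

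Use the random list with $\alpha=\lambda\tilde\rho/n$ and $\beta=\lambda\mu/n$. By (3.1) and Chebyshev's inequality, on the event $\tau\le\Lambda$ the difference between $(K/\lambda,\ nG/\lambda)$ and (B.1) tends to zero in probability as $n\to\infty$.

*Fixing the list.* So far the probabilities have included the choice of list. For $s\le\Lambda$, let $F(s)$ be the fraction of learning sets with $\tau>s$. Its mean over lists is $e^{-s}$. Two learning sets $\theta$ and $\theta'$ both have $\tau>s$ with probability

$$\exp\Big[-2s+\int_0^s(1-\alpha)^{|\theta'\setminus\theta|}\Big].$$

Since $N\ge2n$, all but a vanishing fraction of pairs have $|\theta'\setminus\theta|\ge n/3$. For these pairs the integral is at most $\Lambda e^{-\eta\lambda/3}$, which tends to zero. So $F(s)\to e^{-s}$ in probability for every $s\le\Lambda$.

The pair (B.1) is a piecewise continuous function of $\tau$. Therefore, with probability tending to 1 over the list, the distribution of $(K/\lambda,\ nG/\lambda)$ over learning sets lies within $e^{-\Lambda}+o(1)$ of that of (B.1). Choose such a list for each $n$, and then let $\eta\to0$. ∎
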